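# The Limits of Supervised Learning Under Distributed Features

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work determines what networked agents can learn when each observes a block of the features and they cannot afford to pool their data. Each agent has a class of local models with finitely many outputs, and the label may depend on these outputs through any rule and any noise. For every such dependence and every bounded loss, we show that the smallest risk that can be guaranteed is given by the minimum of a convex *cost-of-sum* risk, in which local scores are simply added. For binary classification it is the hinge risk. This value is reached with a constant number of bits per training sample. For simple decision trees over $M$ features, no protocol improves on it until its communication is within a factor $O(\log M)$ of the cost of pooling. In particular, a binary fusion rule can be learned below that cost if, and only if, it is a threshold of a sum. We also show that learning the noisy parity of three dense linear classifiers from $O(M)$ Gaussian samples takes $\Omega(M^2)$ bits, which matches pooling.

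**Index Terms**—distributed features, cost-of-sum risk, nonlinear fusion, communication complexity, minimax risk.

## I. Introduction and Problem Formulation

In many learning problems no single location sees a complete feature vector. Sensors measure different quantities, and institutions hold different records on the same individuals. We consider $K$ agents and $N$ samples. Agent $k$ observes the block $h_{n,k}$ of the $n$-th feature vector, and all agents know the label $\gamma_n$. Ying, Yuan and Sayed [1] showed that such agents can minimize a smooth and strongly convex risk

$$
R(w)=\frac1N\sum_{n=1}^N Q\Big(\sum_{k=1}^K h_{n,k}^{\mathsf T}w_k;\gamma_n\Big)+\sum_{k=1}^K r(w_k)\tag{1}
$$

at a linear rate, with messages whose length does not grow with the number of features. Their method relies on the cost-of-sum form of (1): local scores are added, and a convex loss is applied to the sum.

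Addition is only one way to combine local information. Split neural networks [2] and federated decision trees [3] use predictors of the form

$$
\varphi\big(g_1(h_1),\ldots,g_K(h_K)\big),\qquad g_k\in\mathcal G_k,\tag{2}
$$

where $\mathcal G_k$ is a class of local models and $\varphi$ is a *fusion rule*. Such a predictor is more expressive than a sum, and it is equally cheap to evaluate over the network. We ask whether its additional accuracy can be *learned* without moving the features.

For $g=(g_1,\ldots,g_K)$, let $P_g$ denote the joint law of $(g_1(h_1),\ldots,g_K(h_K),\gamma)$. This law determines the risk of every predictor (2) built on $g$. Our objective is to find, for every law $P$, the smallest risk that the agents can guarantee when $P_g=P$ for some unknown $g$ and pooling is too expensive.

### A. Related Works

Much of the literature takes the form (1) as given. Decentralized algorithms appear in [1], [4], [5]. Lower bounds are known for restricted families of algorithms [6] and for interactive linear regression [7]. These results concern the cost of fitting an additive model. They do not say whether a richer model could be learned at a similar cost.

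The closest learning results are the collaborative prediction protocols of Collina et al. [8]; see also [9]. There, parties exchange predictions and compete with restricted classes on the joint feature space, using ideas related to multicalibration [10]. We know of no matching converse for arbitrary protocols.

Sums also appear in the study of information markets, where agents know the distribution and follow a specific trading mechanism. Feigenbaum et al. [11] showed that a simple market computes a Boolean function for all priors exactly when it is a weighted threshold function. Ostrovsky [12] gave a general separability condition. The stable forecasts used below are related to that condition and to the union information discussed in [13].

The hinge loss is known to be optimal among convex surrogates in a worst-case sense [14]. We show that it is optimal among all protocols with limited communication. Results of this type, where a convex relaxation is optimal for a whole family of problems, are known for constraint satisfaction [15]. Distributions with matching marginals play a similar role in sketching [16]. When samples rather than features are distributed, communication and memory limits are studied in [17]–[19].

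### B. Novelty and Contributions

We define a quantity $R^\star(P)$ and show that it is the minimum of an explicit convex cost-of-sum risk, up to a discretization error that can be made arbitrarily small (Lemma 1). Minimizing this risk attains $R^\star(P)$ with $O(1)$ bits per sample (Theorem 1).

The main result is the converse (Theorem 2). For **every** $P$, no protocol can guarantee less than $R^\star(P)$ without nearly paying for pooling, whatever its number of samples, rounds or local computations. Corollary 2 then identifies the learnable fusion rules and the exact factor by which each binary rule amplifies noise. Theorem 3 gives a tight quadratic lower bound for dense linear models with Gaussian features.

Several tools are borrowed. The algorithm is the Frank–Wolfe method [20], [21]; only its loss is new. The converse uses the direct-sum method of [22], with an exchange argument in the spirit of [23]. Theorem 3 uses a low-degree likelihood calculation [24] and the idea, familiar from memory lower bounds [25], of testing a random matrix in many nearly orthogonal directions.

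*Notation*: We index samples by $n$ and agents by $k$. We write $e_y$ for the point mass at $y$, $(x)_+=\max(x,0)$, and $\mathrm{TV}$ for total variation distance. Mutual information $I(\cdot\,;\cdot)$ is in nats. The relation $x\ll y$ means $x/y\to0$. A function is *additive* if it has the form $\sum_k u_k(a_k)$.

## II. Preliminary Pooling Solution

### A. Networked Agent Model

The agents receive $N$ independent training samples. A *$(B,b)$-protocol* has two phases. During training, the agents broadcast at most $B$ bits in total. They then receive their blocks of a fresh sample, without its label, and broadcast at most $b$ more bits. They may keep their training data.

The next speaker and the final decision $t$ are determined by the preceding messages, the training labels and shared randomness. The *risk* is the expected loss $\mathbb E\,\ell(t;\gamma)$ on the fresh sample.

Any protocol that runs on a graph with a fixed schedule is a special case. Conversely, a broadcast can be relayed along a spanning tree. For fixed $K$, our results therefore apply to every connected topology.

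**Assumption 1 (Loss).** There are $C\ge2$ labels, and the loss vectors $\ell(t;\cdot)$ form a compact subset of $[0,1]^C$. □

**Assumption 2 (Local classes).** The models in $\mathcal G_k$ take values in an alphabet $\mathcal A$ of size $q$. For some integer $d\ge1$, each class produces at most $(en/d)^d$ output patterns on any $n\ge d$ points. □

Assumption 2 covers classes with at most $e^d$ members and binary classes of VC dimension at most $d$. We adopt the usual measurability conventions, and treat $K$, $q$, $\ell$ and the accuracy $\epsilon$ as constants.

### B. Pooling Solution

For a distribution $p$ over the labels, let

$$
H(p)=\min_t\sum_y p_y\,\ell(t;y).
$$

If $(a,\gamma)\sim P$ with $a=(a_1,\ldots,a_K)$, the best fusion rule has risk $R_0(P)=\mathbb E\,H(\Pr(\gamma=\cdot\mid a))$.

Suppose the agents broadcast their features and minimize the empirical risk over $g$ and $\varphi$. By uniform convergence [26], $N=O(d)$ samples give risk at most $R_0(P_g)+\epsilon$ for every $g$. With $M$ features of constant size per agent, this costs $B=O(dM)$ bits.

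### C. Limitations

Pooling spends $M$ bits per sample, which is the cost that score exchange is meant to avoid. One might expect the risk to improve steadily as $B$ grows from $d$ to $dM$. We will show that it stays constant over almost all of this range.

## III. Constructing the Cost-of-Sum Risk

### A. Stable Forecasts

Let $s$ be a random distribution over the labels, taking finitely many values and defined jointly with $(a,\gamma)\sim P$. We call $s$ a *stable forecast* if no single agent can improve it:

$$
\Pr(\gamma=y\mid s,a_k)=s_y\qquad\text{for all }k,y.\tag{3}
$$

In particular, each $a_k$ is independent of $\gamma$ given $s$. The full vector $a$ need not be. Define

$$
R^\star(P)=\sup\{\mathbb E\,H(s):\ s\text{ is a stable forecast}\}.\tag{4}
$$

The Bayes forecast is stable, so $R^\star(P)\ge R_0(P)$. The gap can be large. If $\gamma=a_1a_2$ for independent uniform signs, then $s=(\frac12,\frac12)$ is stable. Under the 0–1 loss we get $R^\star=\frac12$, while $R_0=0$.

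### B. The Convex Loss

Fix an integer $m\ge C$. Let $\Lambda$ be the set of distributions $v/\|v\|_1$, where $v$ is a nonnegative integer vector with $1\le\|v\|_1\le m$. A score $z$ consists of one vector $z_p\in\mathbb R^C$ for each $p\in\Lambda$. Define

$$
Q(z;y)=\max_{p\in\Lambda}\big\{H(p)+z_{p,y}-p^{\mathsf T}z_p\big\}.\tag{5}
$$

This loss is convex in $z$. Neither it nor the dimension of $z$ depends on $P$, $K$ or the local classes. A *table* is a map from $\mathcal A$ to scores. The best cost-of-sum risk is

$$
R_Q(P)=\inf_{\text{tables }u_1,\ldots,u_K}\ \mathbb E_P\,Q\Big(\sum_{k=1}^K u_k(a_k);\gamma\Big).\tag{6}
$$

**Lemma 1 (Duality).**

(a) For every $z$ there is a randomized decision $t(z)$ with $\mathbb E\,\ell(t(z);y)\le Q(z;y)+C/m$ for all $y$.

(b) There is a finite set $\mathcal U$ of tables, independent of $P$, in which the infimum (6) is always attained.

(c) For every $P$,
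$$R_Q(P)\le R^\star(P)\le R_Q(P)+C/m.$$

(d) For labels $\pm1$ and the 0–1 loss, scalar scores suffice and

$$
R^\star(P)=\min_{u_k:\mathcal A\to\mathbb R}\ \frac12\,\mathbb E_P\Big(1-\gamma\sum_{k=1}^K u_k(a_k)\Big)_+.\tag{7}
$$

*Proof:* See Appendix A. ∎

### C. Score-Exchange Algorithm

We add the zero table to $\mathcal U$ and smooth the maximum in (5):

$$
Q_\eta(z;y)=\eta\ln\sum_{p\in\Lambda}\exp\Big(\frac{H(p)+z_{p,y}-p^{\mathsf T}z_p}{\eta}\Big).
$$

Agent $k$ learns a mixture of the functions $u\circ g$, with $u\in\mathcal U$ and $g\in\mathcal G_k$. Its score is linear in the mixture weights. The problem therefore has the form (1), with vector scores and with a simplex constraint in place of the regularizer.

---

**Algorithm 1 (Cost-of-sum learning at agent $k$)**

**Initialization:** Set $z_n=0$ for $n=1,\ldots,N$.

**Repeat for** $i=0,\ldots,T-1$, with $\mu_i=2/(i+2)$:

1. Choose $(u_{i,k},g_{i,k})\in\mathcal U\times\mathcal G_k$ to minimize $\sum_n\nabla_zQ_\eta(z_n;\gamma_n)^{\mathsf T}u(g(h_{n,k}))$.
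2. Broadcast $u_{i,k}$ and the $N$ symbols $g_{i,k}(h_{n,k})$.
3. Update $z_n\leftarrow(1-\mu_i)z_n+\mu_i\sum_{k'}u_{i,k'}(g_{i,k'}(h_{n,k'}))$.

**Prediction:** Broadcast the $T$ symbols $g_{i,k}(h_k)$ of the fresh sample. Form its score $z$ by the same recursion and decide $t(z)$.

---

## IV. Performance Analysis

### A. Risk of the Algorithm

**Theorem 1 (Achievability).** Under Assumptions 1 and 2, the parameters of Algorithm 1 can be chosen so that $N=O(d)$, $B=O(d)$, $b=O(1)$, and for every data distribution

$$
\text{risk}\le\inf_g R^\star(P_g)+\epsilon.
$$

The constants depend only on $K$, $q$, $\ell$ and $\epsilon$.

*Proof:* See Appendix B. ∎

### B. Optimality Among All Protocols

The converse needs only very simple local models. Each sample has a context $j\in\{1,\ldots,D\}$ that all agents see, and agent $k$ also sees $M$ features $x_k\in\mathcal A^M$. The *selector class* consists of the models

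$$
g(j,x)=x[J_j],\qquad (J_1,\ldots,J_D)\in\{1,\ldots,M\}^D.
$$

Such a model is a decision tree that branches on the context and then reads one feature. For numerical features, it is also a sparse linear score once $x$ is placed in the $j$-th of $D$ blocks. The class satisfies Assumption 2 with $d=\lceil D\ln M\rceil$.

**Theorem 2 (Converse).** Let every $\mathcal G_k$ be the selector class, with $M\ge2$. Fix any law $P$ and any stable forecast $s$ for it. For every $N$ and every $(B,b)$-protocol, there is a data distribution such that $P_g=P$ for some $g$ and

$$
\text{risk}\ \ge\ \mathbb E\,H(s)-\sqrt{\frac{2K\,(B/D+b)}{M-1}}-\frac KM.\tag{8}
$$

*Proof:* See Appendix C. ∎

The protocol may know $P$, and its predictor need not have the form (2).

Let $\mathcal R(P)$ be the minimax risk for the selector class. The infimum is over $(B,b)$-protocols with any $N$, and the supremum is over data distributions with $P_g=P$ for some $g$. Theorems 1 and 2 determine it.

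**Corollary 1 (Exact minimax risk).** Along any sequence of parameters with

$$
d\ll B\ll\frac{dM}{\ln M},\qquad 1\ll b\ll M,\tag{9}
$$

we have $\mathcal R(P)\to R^\star(P)$, uniformly in $P$. ∎

Thus, to guarantee more than the convex cost-of-sum model does, the agents must pay one of two prices. They must either send a fraction $\Omega(1/\ln M)$ of the bits needed to pool the training set, or spend $\Omega(M)$ bits on each prediction.

**Remark.** The converse holds for each $P$ separately, but it is a worst case over the remaining features. Particular data distributions can be easier. The constants in Theorem 1 are not optimized, and $|\Lambda|$ grows exponentially with $C$. Step 1 of the algorithm is a weighted empirical risk minimization over a local class, and we do not count its computational cost. □

## V. Applications

### A. Which Fusion Rules Can Be Learned

We now use the 0–1 loss. For a rule $\varphi:\mathcal A^K\to\{\pm1\}$, define

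$$
W(\varphi)=\min\Big\{\max_a|f(a)|:\ f\text{ additive},\ \varphi(a)f(a)\ge1\text{ for all }a\Big\}.
$$

We set $W(\varphi)=\infty$ if $\varphi$ is not a threshold of a sum.

**Corollary 2 (Dichotomy).** Consider the selector class in the regime (9).

(a) Suppose it is promised that some predictor (2) with the binary rule $\varphi$ has error at most $\delta$. If $W(\varphi)<\infty$, the minimax error tends to

$$
\min\Big\{\frac12,\ \frac{1+W(\varphi)}2\,\delta\Big\}.
$$

If $W(\varphi)=\infty$, it tends to $\frac12$, even when $\delta=0$.

(b) Suppose the labels are generated exactly by (2), with $C$ classes. The minimax error tends to zero if every two classes $\varphi^{-1}(y)$ and $\varphi^{-1}(y')$ are strictly separated by an additive function. Otherwise it is at least $\frac12-o(1)$.

The upper bounds hold for all classes that satisfy Assumption 2.

*Proof:* See Appendix D. ∎

For symmetric rules on bits, we may average $f$ over the symmetries of $\varphi$. This gives the following values.

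| Fusion rule | $W(\varphi)$ | Error with pooling | Error in regime (9) |
|---|---|---|---|
| Majority, $K$ odd | $K$ | at most $\delta$ | $\min\{\frac12,\frac{K+1}2\delta\}$ |
| AND, OR | $2K-1$ | at most $\delta$ | $\min\{\frac12,K\delta\}$ |
| Parity, $K\ge2$ | $\infty$ | at most $\delta$ | $\frac12$ |

### B. Dense Linear Models

Theorem 2 hides a few useful features among many. The same obstruction occurs for the dense linear scores in (1), with independent Gaussian features and with no logarithmic gap.

**Theorem 3 (Gaussian features).** Fix $K\ge3$, $\alpha\ge1$ and $\nu\in(0,\frac12)$. Let $h_1,\ldots,h_K$ be independent $\mathcal N(0,I_M)$ vectors, and let $\gamma$ be

$$
\prod_{k=1}^K\operatorname{sgn}(h_k^{\mathsf T}w_k),
$$

flipped independently with probability $\nu$. There is $c>0$ such that every protocol with $N\le\alpha M$ and $B+b\le cM^2$ has error at least $\frac12-o(1)$ as $M\to\infty$, on average over independent uniform unit vectors $w_k$.

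*Proof:* See Appendix E. ∎

The order $M^2$ is tight when $\alpha$ is a large constant. A fixed, sufficiently fine, symmetric scalar quantizer changes each score $h_k^{\mathsf T}w_k$ by an error of small variance, and hence rarely changes its sign. Pooling $O(M)$ quantized samples therefore gives error $\nu+\epsilon$ with $O(M^2)$ bits.

If the product is replaced by a majority vote, Theorem 1 gives error $(K+1)\nu/2+\epsilon$ with only $O(M)$ bits. Theorem 3 makes no claim for $K=2$, where the weights are visible in the matrix $\mathbb E\,\gamma h_1h_2^{\mathsf T}$. We leave open the classification of general rules under Gaussian features.

## Appendix A: Proof of Lemma 1

*(a)* Choosing $p=e_y$ in (5) shows that $Q(z;y)\ge0$. For each $p\in\Lambda$, averaging the $p$-th term of (5) over $y\sim p$ gives $\sum_yp_yQ(z;y)\ge H(p)$.

Now let $p'$ be any distribution and let $v=\lfloor mp'\rfloor$ entrywise. Then $1\le\|v\|_1\le m$, and

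$$
\sum_yp'_yQ(z;y)\ge\sum_y\frac{v_y}mQ(z;y)\ge\min_t\sum_y\frac{v_y}m\ell(t;y)\ge H(p')-\frac Cm.\tag{10}
$$

The minimax theorem, applied on the convex hull of the loss vectors, gives

$$
\min_{\text{random }t}\ \max_y\big[\mathbb E\,\ell(t;y)-Q(z;y)\big]=\max_{p'}\Big[H(p')-\sum_yp'_yQ(z;y)\Big]\le\frac Cm.
$$

*(b)* Problem (6) is the linear program of minimizing $\sum_{a,y}P(a,y)c(a,y)$ over $(u,c)$, subject to

$$
c(a,y)\ge H(p)+\sum_k\big[u_{k,p,y}(a_k)-p^{\mathsf T}u_{k,p}(a_k)\big]\qquad\text{for all }p,a,y.\tag{11}
$$

The objective is nonnegative on the feasible polyhedron, so the minimizers form a nonempty face. The polyhedron does not depend on $P$ and has finitely many faces. Choose one point in each nonempty face, and let $\mathcal U$ collect their tables.

*(c)* Attach multipliers $\pi(p,a,y)\ge0$ to (11). The dual program maximizes $\sum\pi(p,a,y)H(p)$ subject to

$$
\sum_p\pi(p,a,y)=P(a,y),\qquad\sum_{a:\,a_k=x}\ \sum_y\pi(p,a,y)\big(\mathbb 1\{y=y'\}-p_{y'}\big)=0.
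$$

The second condition is required for all $k$, $p$, $x$ and $y'$. Together they say that $\pi$ is the joint law of $(s,a,\gamma)$ for a stable forecast with values in $\Lambda$. Strong duality gives $R_Q\le R^\star$.

Conversely, let $s$ be any stable forecast and let $z=\sum_ku_k(a_k)$. Each $a_k$ is independent of $\gamma$ given $s$, so $\bar z=\mathbb E[z\mid s,\gamma]$ depends on $s$ only. By Jensen's inequality and (10),

$$
\mathbb E\,Q(z;\gamma)\ge\mathbb E\,Q(\bar z;\gamma)=\mathbb E\sum_ys_yQ(\bar z;y)\ge\mathbb E\,H(s)-C/m.
$$

*(d)* Take $m=2$, so that $\Lambda$ consists of the two point masses and $p=(\frac12,\frac12)$. Then $Q(z;y)=\frac12(1-y\zeta)_+$ for the scalar $\zeta=z_{p,-1}-z_{p,+1}$.

Clip $\zeta$ to $\bar\zeta\in[-1,1]$ and predict $+1$ with probability $(1+\bar\zeta)/2$. The expected loss is $\frac12(1-y\bar\zeta)\le Q(z;y)$. Hence the outer inequality of (10) holds without the term $C/m$, and so does part (c). ∎

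## Appendix B: Proof of Theorem 1

Let $U$ bound the absolute entries of the tables in $\mathcal U$. Every score then satisfies $\|z\|_\infty\le KU$.

*Optimization error.* Algorithm 1 is the Frank–Wolfe method for the objective $\frac1N\sum_nQ_\eta(z_n;\gamma_n)$. Its domain is the sum over $k$ of the convex hulls of the finite sets $\{(u(g(h_{n,k})))_n:\ u\in\mathcal U,\ g\in\mathcal G_k\}$.

The second derivative of $Q_\eta$ in a direction $v$ is $1/\eta$ times the variance of a variable bounded by $2\|v\|_\infty$. Along any chord of the domain, the second derivative of the objective is therefore at most $\kappa=16K^2U^2/\eta$. By [20, Theorem 1], the objective after $T$ steps is within $2\kappa/(T+2)$ of its minimum. We also have $Q\le Q_\eta\le Q+\eta\ln|\Lambda|$.

*Estimation error.* The output score is a combination of $KT$ functions $u\circ g$, with weights fixed in advance. Such combinations produce at most $(|\mathcal U|(eN/d)^d)^{KT}$ patterns on $N\ge d$ points, and on them $0\le Q\le1+2KU$. Symmetrization and Massart's lemma [26, Ch. 26] bound the expected excess of the true over the empirical $Q$-risk by

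$$
\Delta=2(1+2KU)\sqrt{\frac{2KT\,(\ln|\mathcal U|+d\ln(eN/d))}N}.
$$

*Conclusion.* Fix $g$, and compare the output with the tables in $\mathcal U$ that are optimal for $P_g$. Their expected empirical $Q$-risk is $R_Q(P_g)\le R^\star(P_g)$. Using Lemma 1(a),

$$
\text{risk}\le R^\star(P_g)+\frac Cm+\eta\ln|\Lambda|+\frac{32K^2U^2}{\eta T}+\Delta.
$$

Choose $m$, $\eta$, $T$ and $N/d$, in this order, so that each of the last four terms is at most $\epsilon/4$. The costs are

$$
B=KT\big(N\lceil\log_2q\rceil+\lceil\log_2|\mathcal U|\rceil\big),\qquad b=KT\lceil\log_2q\rceil.\qquad∎
$$

## Appendix C: Proof of Theorem 2

### A. Supporting lemma and proof sketch

We hide each useful feature among $M-1$ decoys that look the same to its owner. A short transcript carries little information about a typical decoy. The lemma below then shows that a second set of useful features can be inserted with little effect on the transcript. By symmetry, the first set can then be removed. Hence the transcript is almost independent of the useful features.

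**Lemma 2.** Let $\Pi$ be the transcript of a deterministic protocol whose $K$ inputs are independent. Let $\xi_k$ be a finite-valued function of the $k$-th input. For all values of $\xi_1,\ldots,\xi_K$ that have positive probability,

$$
\mathrm{TV}(P_{\Pi\mid\xi_1,\ldots,\xi_K},P_\Pi)\le\sum_k\mathrm{TV}(P_{\Pi\mid\xi_k},P_\Pi).
$$

*Proof:* The inputs that produce a transcript $\pi$ form a product set. By independence,

$$
\frac{\Pr(\pi\mid\xi_1,\ldots,\xi_K)}{\Pr(\pi)}=\prod_kf_k,\qquad\text{where }f_k=\frac{\Pr(\pi\mid\xi_k)}{\Pr(\pi)}.
$$

Nonnegative numbers satisfy $(1-\prod_kf_k)_+\le\sum_k(1-f_k)_+$. Multiply by $\Pr(\pi)$ and sum over $\pi$. ∎

### B. The data distribution

For every context $j$ and agent $k$, draw an independent uniform position $J_{j,k}\in\{1,\ldots,M\}$. Given these positions, generate the samples $n=0,1,\ldots,N$ independently as follows, where $n=0$ is the fresh sample.

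1. Draw a uniform context $j_n$.
2. Independently, draw $(s_n,a_n,\gamma_n)$ from the joint law of $(s,a,\gamma)$.
3. Set $x_{n,k}[J_{j_n,k}]=a_{n,k}$.
4. Draw every other entry of $x_{n,k}$ independently from the law of $a_k$ given $s=s_n$.

For each choice of positions, the samples are i.i.d. and the corresponding selectors have $P_g=P$. It suffices to prove (8) on average over the positions. By fixing its random bits, we may assume that the protocol is deterministic.

A *column* lists one feature of one agent over all samples with a given context, including the fresh sample if it has that context. The column is *useful* if its position is $J_{j,k}$, and a *decoy* otherwise.

Let $\Theta$ consist of the positions and values of the $K$ useful columns of the context $j_0$. Let $\Omega$ consist of all contexts $j_n$, all forecasts $s_n$, the training labels, and the positions and values of the useful columns of the other contexts. The construction has three properties.

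- **(F1)** Given $(\Omega,\Theta)$, the decoy entries are independent of each other and of $\gamma_0$, with laws determined by $\Omega$. Hence the agents' inputs are independent, and $\Pi$ is independent of $\gamma_0$.
- **(F2)** Given $\Omega$, the positions in $\Theta$ are uniform and independent of the values. Each useful column, taken alone, has the same law as a decoy column of the same agent and context. This follows from (3), because conditioning on $\gamma_n$ does not change the law of $a_{n,k}$ given $s_n$.
- **(F3)** Given $\Omega$, the label $\gamma_0$ has law $s_0$.

### C. Information about the decoys

Write $\Pi=(\Pi_1,\Pi_2)$ for the two phases. Let $X_j$ collect the training entries of all decoys of context $j$. Let $\Omega_{\rm tr}$ consist of all positions and of $(j_n,s_n,a_n,\gamma_n)$ for $n\ge1$. Given $\Omega_{\rm tr}$, the $X_j$ are independent and $\Pi_1$ takes at most $2^B$ values. Therefore

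$$
\sum_{j=1}^DI(X_j;\Pi_1\mid\Omega_{\rm tr})\le B.
$$

The pair $(\Omega,\Theta)$ carries the same information as $(\Omega_{\rm tr},j_0,s_0,a_0)$. Given the positions, the fresh sample is independent of the training data and $j_0$ is uniform. Hence, conditionally on $(\Omega,\Theta)$, the information between $\Pi_1$ and all decoys of context $j_0$ is at most $B/D$ on average. The second phase adds at most $b$.

Let $I_{k,i}$ be the mutual information between $\Pi$ and column $i$ of agent $k$ in context $j_0$, computed for a given value of $(\Omega,\Theta)$. The decoy columns are conditionally independent, so

$$
\mathbb E\sum_k\ \sum_{i\ne J_{j_0,k}}I_{k,i}\le B/D+b.\tag{12}
$$

### D. Exchanging the useful columns

Fix $\Omega$, and let $\mathsf T_\theta$ be the law of $\Pi$ given $\Theta=\theta$. Let $\Theta'$ be a copy of $\Theta$ that is independent of everything else given $\Omega$. Let $\mathcal E$ be the event that the positions in $\Theta$ and $\Theta'$ differ for every agent. This event is independent of $(\Omega,\Theta)$, and $\Pr(\mathcal E^c)\le K/M$.

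On $\mathcal E$, let $\mathsf T_{\Theta,\Theta'}$ be the law of the transcript when both sets of columns are inserted and the remaining columns of context $j_0$ are drawn as decoys. This law is symmetric in $\Theta$ and $\Theta'$. It is also the law obtained from $\mathsf T_\Theta$ by conditioning on the value of one decoy column for each agent. By (F1), Lemma 2 applies to this conditioning.

By (F2), given $\mathcal E$, the $k$-th position in $\Theta'$ is uniform over the $M-1$ decoy positions, and the $k$-th column has the decoy law. Pinsker's inequality, the Cauchy–Schwarz inequality and (12) now give

$$
\mathbb E\big[\mathrm{TV}(\mathsf T_{\Theta,\Theta'},\mathsf T_\Theta)\mid\mathcal E\big]\le\mathbb E\sum_k\frac1{M-1}\sum_{i\ne J_{j_0,k}}\sqrt{\frac{I_{k,i}}2}\le\sqrt{\frac{K(B/D+b)}{2(M-1)}}.
$$

Given $\Omega$ and $\mathcal E$, the pair $(\Theta,\Theta')$ is exchangeable. The same bound therefore holds with $\mathsf T_{\Theta'}$ in place of $\mathsf T_\Theta$. By the triangle inequality,

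$$
\mathbb E\,\mathrm{TV}(\mathsf T_\Theta,\mathsf T_{\Theta'})\le\sqrt{\frac{2K(B/D+b)}{M-1}}+\frac KM.\tag{13}
$$

Finally, replace $\Pi$ by a transcript $\Pi'$ drawn from $\mathsf T_{\Theta'}$. By (F1), and since the loss lies in $[0,1]$, the risk changes by at most (13). Given $\Omega$, the decision computed from $\Pi'$ is independent of $\gamma_0$. By (F3), its conditional expected loss is at least $H(s_0)$. Taking expectations proves (8). ∎

## Appendix D: Proof of Corollary 2

The protocol of Theorem 1 does not depend on $P$. By Theorems 1 and 2, it therefore suffices to maximize $R^\star(P)$ over the laws that satisfy the promise.

*(a)* Write $W=W(\varphi)$. Inserting zero in (7) gives $R^\star\le\frac12$. When $W<\infty$, inserting the function that defines $W$ gives $R^\star\le(1+W)\delta/2$.

For the lower bound, let $E=\min\|\varphi-f\|_\infty$ over additive $f$. If $1\le\varphi f\le W$, then $2f/(1+W)$ is within $(W-1)/(W+1)$ of $\varphi$. Conversely, if $\|\varphi-f\|_\infty=E<1$, then $1\le\varphi f/(1-E)\le(1+E)/(1-E)$. Hence $E=(W-1)/(W+1)$, with $E=1$ when $W=\infty$.

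By $\ell_1$–$\ell_\infty$ duality, some signed measure of $\ell_1$-norm at most one annihilates all additive functions and integrates $\varphi$ to $E$. It can be written as $\frac12(\mu_+-\mu_-)$, where $\mu_\pm$ are distributions on $\mathcal A^K$ with the same marginal for every agent.

Let $P'$ draw a uniform label $\gamma$ and then $a\sim\mu_\gamma$. The forecast $(\frac12,\frac12)$ is stable for $P'$, so $R^\star(P')=\frac12$. The error of $\varphi$ under $P'$ is

$$
\delta_0=\frac{1-E}2=\frac1{1+W}.
$$

This settles the case $\delta\ge\delta_0$, which includes $W=\infty$.

If $\delta<\delta_0$, use $P'$ with probability $\delta/\delta_0$. Otherwise use one fixed, correctly labeled point, with the forecast $e_\gamma$. The resulting forecast is stable and gives $R^\star\ge\delta/(2\delta_0)=(1+W)\delta/2$.

*(b)* Suppose a stable forecast takes a value $s$ with $s_y,s_{y'}>0$. The laws of $a$ given $(s,y)$ and given $(s,y')$ have the same marginals, so every additive function has the same mean under both. This is impossible if the two classes are strictly separated. If all pairs are separated, every stable forecast is therefore a point mass, and $R^\star=0$.

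If some pair is not separated, encode each $a_k$ by its indicator vector. The convex hulls of the two encoded classes intersect. This gives two distributions, one on each class, with the same marginals. Their equal mixture has a constant stable forecast with $H=\frac12$. ∎

## Appendix E: Proof of Theorem 3

### A. Supporting lemmas and proof sketch

We compare the true experiment with one in which the labels are fair coins, and expand the likelihood ratio in Fourier characters. The low frequencies are small even if all the data are revealed. The high frequencies are damped by the label noise. For the middle frequencies, limited communication controls the total weight contributed by two agents, and the third agent makes every coefficient small.

By increasing $\alpha$ and adding unused samples, we may assume that $\alpha$ is an integer and that there are $n=\alpha M$ samples, including the fresh one. Let $X\in\mathbb R^{n\times M}$ be the data matrix of one agent, and let $w$ be an independent uniform unit vector.

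Densities, norms and Fourier coefficients on $\{\pm1\}^n$ refer to the uniform measure. For a set $S$ of samples, write

$$
\chi_S(y)=\prod_{i\in S}y_i,\qquad\psi_X(S)=\mathbb E_w\,\chi_S(\operatorname{sgn}Xw).
$$

Set $\beta=72\alpha$ and $p=1+1/\beta$.

**Lemma 3.** Let $M\ge8$, and let $r$ be an integer with $1\le r\le M/4$. Let $A\subseteq\{\|X\|\le3\sqrt n\}$ have Gaussian probability at least $e^{-r^2}$. Then the density $f$ of $\operatorname{sgn}Xw$ given $X\in A$ satisfies $\|f\|_p\le e^{2r}$.

*Proof:* By duality, it suffices to bound $\langle f,\Phi\rangle$ for $\Phi\ge0$ with $\|\Phi\|_{\beta+1}=1$. Let $V$ have independent uniform unit columns $w^1,\ldots,w^r$. By Jensen's inequality,

$$
\Pr(A)\,\langle f,\Phi\rangle^r\le\mathbb E_V\,\mathbb E_X\Big[\mathbb 1_A\prod_{i=1}^r\Phi(\operatorname{sgn}Xw^i)\Big].\tag{14}
$$

Fix $V$, and let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $G=V^{\mathsf T}V$. The vectors $\zeta_i=XVv_i$ are independent $\mathcal N(0,\lambda_iI_n)$. Relative to a standard Gaussian matrix, $XV$ therefore has density $\prod_iL_i(\zeta_i)$, where

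$$
L_i(\zeta)=\lambda_i^{-n/2}\exp\big((1-1/\lambda_i)\|\zeta\|^2/2\big).
$$

On $A$ we have $\|\zeta_i\|^2\le9n\lambda_i$. Let $\tilde L_i$ equal $L_i$ on this ball and zero elsewhere. Hölder's inequality under the standard Gaussian measure bounds the inner expectation in (14) by $\prod_i\|\tilde L_i\|_p$.

Put $\omega_i=\lambda_i-1-\ln\lambda_i\ge0$. If $\lambda_i\le2$, then $(\lambda_i-1)^2\le4\omega_i$. Using $-\ln(1-x)\le x+x^2$ for $|x|\le\frac12$, a Gaussian integral gives

$$
\ln\|L_i\|_p^p=-\frac n2\Big[\frac{\ln\lambda_i}\beta+\ln\Big(1-\frac{\lambda_i-1}\beta\Big)\Big]\le\frac{n\omega_i}\beta.
$$

If $\lambda_i>2$, then $\lambda_i-1\le4\omega_i$, so $\tilde L_i\le e^{9n(\lambda_i-1)/2}\le e^{18n\omega_i}$. Since $\|\tilde L_i\|_1\le1$, we get $\ln\|\tilde L_i\|_p^p\le18n\omega_i/\beta$.

Because $\operatorname{tr}G=r$, we have $\sum_i\omega_i=-\ln\det G$. Also $18n/\beta=M/4$. Combining the two cases,

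$$
\prod_i\|\tilde L_i\|_p\le(\det G)^{-M/4}.
$$

By Gram–Schmidt, $\det G$ is a product of independent variables $Z_i\sim\mathrm{Beta}(\frac{M-i}2,\frac i2)$ for $1\le i<r$. We have

$$
\ln\mathbb E\,Z_i^{-M/4}=\ln\frac{\Gamma(\frac M4-\frac i2)\,\Gamma(\frac M2)}{\Gamma(\frac M2-\frac i2)\,\Gamma(\frac M4)}\le\frac i2\cdot\frac M4\cdot\frac{16}M=2i.
$$

Indeed, the middle expression is a second difference of $\ln\Gamma$ with steps $i/2$ and $M/4$, and $(\ln\Gamma)''(x)\le2/x\le16/M$ for $x\ge M/8$. Thus the right side of (14) is at most $e^{r^2}$, and $\langle f,\Phi\rangle\le e^{2r}$. ∎

**Lemma 4.** Let $X_S$ be the rows of $X$ indexed by $S\neq\emptyset$. If $\|X_SX_S^{\mathsf T}/M-I\|\le\theta\le\frac14$, then $|\psi_X(S)|\le(6\theta)^{|S|/2}$.

*Proof:* Let $j=|S|$. The law of the signs is unchanged if we take $w\sim\mathcal N(0,I/M)$. Then $X_Sw$ has the law of $\sqrt{1-\theta}\,\zeta+\xi$, where $\zeta$ is standard Gaussian and $\xi$ is an independent centered Gaussian with covariance at most $2\theta I$.

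Given $\xi$, the signs are independent, and the $i$-th has mean at most $|\xi_i|$ in absolute value. By the arithmetic–geometric mean inequality,

$$
|\psi_X(S)|\le\mathbb E\big(\|\xi\|^2/j\big)^{j/2}\le(2\theta/j)^{j/2}\,\mathbb E\|\zeta\|^j\le(6\theta)^{j/2}.
$$

The last step uses $\mathbb E\|\zeta\|^{2j}=j(j+2)\cdots(3j-2)\le(3j)^j$. ∎

We also use two standard facts. The first is hypercontractivity [27, Ch. 9]: for $1<p'\le2$ and every function $F$ on the cube,

$$
\sum_S(p'-1)^{|S|}\hat F(S)^2\le\|F\|_{p'}^2.\tag{15}
$$

The second concerns Gaussian matrices [28, Ch. 9]. For all $\alpha\ge1$ and $\theta>0$ there is $\sigma_0>0$ such that, with probability $1-o(1)$, we have $\|X\|\le3\sqrt n$ and $\|X_SX_S^{\mathsf T}/M-I\|\le\theta$ for all $|S|\le\sigma_0M$. We call such a matrix *regular*.

### B. The likelihood ratio

Define $\theta$ by $\sqrt{6\theta}=e^{-5}/\beta$, and set

$$
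r=\lfloor\sigma M\rfloor,\qquad\tau=4\beta r\,(5+\ln2\beta).
$$

Choose the constant $\sigma>0$ so small that $e\alpha\sqrt\sigma\le\frac12$ and $\tau/\nu\le\sigma_0M$. Take $c=\sigma^2/2$, so that $B+b\le r^2$ for large $M$.

We may assume that the protocol is deterministic. We let each agent append one bit that says whether its matrix $X_k$ is regular.

Let $y\in\{\pm1\}^n$ list all the labels, including the fresh one. In the *null experiment*, $y$ is uniform and independent of the features. All probabilities below refer to this experiment. Given $(y,\Pi)$, the matrices are independent, and each $X_k$ is Gaussian conditioned on some set $A_k$. Let $f_k$ be the density of $\operatorname{sgn}X_kw$ given $X_k\in A_k$, so that

$$
\hat f_k(S)=\mathbb E[\psi_{X_k}(S)\mid X_k\in A_k].
$$

Put $\rho=1-2\nu$. In the true experiment, the density of $y$ given the features is $\sum_S\rho^{|S|}\chi_S(y)\prod_k\psi_{X_k}(S)$. The likelihood ratio of $(y,\Pi)$ is the conditional expectation of this density:

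$$
L=\sum_S\rho^{|S|}\chi_S(y)\prod_{k=1}^K\hat f_k(S).\tag{16}
$$

Every decision has error $\frac12$ in the null experiment. The total variation distance between the two laws of $(y,\Pi)$ is $\mathbb E(1-L)_+$. It therefore suffices to show that $L\ge1-o(1)$ with probability $1-o(1)$.

Let $Y$ be the part of (16) with $1\le|S|\le r$. For independent unit vectors $w,w'$ and $|S|=j$,

$$
\mathbb E\,\psi_X(S)^2=\mathbb E\Big(\frac2\pi\arcsin w^{\mathsf T}w'\Big)^j\le\sqrt{\mathbb E\,(w^{\mathsf T}w')^{2j}}\le\Big(\frac jM\Big)^{j/2}.
$$

Conditional Jensen, the orthogonality of the characters and $K\ge3$ give

$$
\mathbb E\,Y^2\le\sum_{j=1}^r\binom nj\Big(\frac jM\Big)^{3j/2}\le\sum_{j=1}^r\Big(e\alpha\sqrt{j/M}\Big)^j\longrightarrow0.\tag{17}
$$

The limit holds because each term tends to zero and is at most $2^{-j}$.

### C. Truncation and the remaining frequencies

Given $y$, the transcripts of probability less than $e^{-r^2}$ have total probability at most $2^{r^2+K}e^{-r^2}=o(1)$. With probability $1-o(1)$, therefore, every $A_k$ consists of regular matrices and has probability at least $e^{-r^2}$. We work on this event, where Lemma 3 gives $\|f_k\|_p\le e^{2r}$.

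For $k=1,2$, let $\tilde f_k=f_k\mathbb 1\{f_k\le e^\tau\}$ and $F_k=f_k-\tilde f_k$. Expression (16) is the value at $y$ of the convolution of $f_1,\ldots,f_K$ with the noise density. All these functions are nonnegative. Hence $L\ge\tilde L$, where $\tilde L$ is (16) with $\tilde f_1,\tilde f_2$ in place of $f_1,f_2$. By (15),

$$
\sum_S\beta^{-|S|}\hat F(S)^2\le e^{4r}\qquad\text{for }F\in\{f_1,f_2,\tilde f_1,\tilde f_2\}.\tag{18}
$$

We split $\tilde L$ into three ranges.

*Range $|S|\le r$.* Let $p'=1+1/(2\beta)$. Then

$$
\|F_k\|_{p'}^{p'}\le e^{-\tau/(2\beta)}\|f_k\|_p^p\le e^{-6r}(2\beta)^{-2r}.
$$

This bound is below one, so it also bounds $\|F_k\|_{p'}^2$. By (15),

$$
\sum_{|S|\le r}\hat F_k(S)^2\le e^{-6r}(2\beta)^{-r}.
$$

Replace $f_1$ and then $f_2$ by its truncation. By Cauchy–Schwarz and (18), each replacement changes this range of the sum by at most $e^{-r}$. The range thus contributes at least $1+Y-2e^{-r}$.

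*Range $r<|S|\le\tau/\nu$.* Every matrix in $A_3$ is regular, so Lemma 4 gives $|\hat f_3(S)|\le e^{-5|S|}\beta^{-|S|}$. By Cauchy–Schwarz and (18), the contribution has absolute value at most $e^{-5r}e^{4r}=e^{-r}$.

*Range $|S|>\tau/\nu$.* Here $\rho^{|S|}\le e^{-2\tau}$, while $\|\tilde f_k\|_2^2\le e^\tau$. The contribution has absolute value at most $e^{-\tau}\le e^{-r}$.

Adding the three ranges gives $L\ge1+Y-4e^{-r}$. Together with (17), this proves the theorem. ∎
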